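# Probabilistic Theorem Proving by Splitting Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogate and Domingos reduced probabilistic theorem proving to lifted weighted model counting, and their main theorem states that their counting algorithm, LWMC, is correct. Their argument first verifies a propositional counter and then lifts its base case, decomposition step and splitting step in turn. We give a direct proof from a single identity, which sorts the models of a formula by their values on a set of atoms. The three steps of LWMC correspond to three choices of that set. One short induction then gives both correctness and termination, with no intermediate algorithm or circuit language. The proof covers every lifted decomposition and every lifted split.

## 1 INTRODUCTION

Lifted inference answers probabilistic queries about many objects by doing the work for interchangeable objects only once. It began with first-order variable elimination [8, 4] and was later carried over to search and compilation [6, 9, 12]. Gogate and Domingos [5] connected it to theorem proving through LWMC, a weighted model counter that operates on first-order clauses. Their Theorem 3, the correctness of LWMC, is the subject of this paper.

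Existing arguments for results of this kind have two layers. Gogate and Domingos sketch the correctness of a propositional counter, and then appeal to a lifted base case and two propositions about the lifted steps. Poole et al. [9] justify a related algorithm by comparing it with a ground search that branches in the same order. Knowledge compilation [12] translates the input into a circuit and then evaluates the circuit. Kimmig et al. [7] give a short proof that such evaluation is sound for propositional circuits.

Our proof has one layer. It applies the Boole–Shannon expansion, familiar from recursive conditioning [2], directly to what a call of LWMC represents. Expanding on an unconstrained atom gives the base case. Expanding on the atoms of one component gives decomposition. Expanding on the groundings of a first-order atom gives splitting.

The ingredients are known. Grouping assignments by the formula they leave behind, with an independent conjunction as the case of two groups, is the idea behind sentential decision diagrams [3]. Lifting is described as reuse among isomorphic subproblems in [9, 10], and invariance under renaming appears in [1, 5]. Our contribution is to combine these into a short, complete proof for LWMC. No cited result is used in it. We first fix the semantics, then prove the identity, and finally apply it to the algorithm.

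## 2 LOGIC AND GROUNDING

The setting is that of [5]: finitely many constants, no function symbols, Herbrand interpretations, and universally quantified clauses. A CNF $C$ comes with a set $S$ of *substitution constraints* $x=y$ or $x\neq y$, where $x$ is a variable and $y$ is a variable or constant. Only groundings consistent with $S$ count, and a clause with no such grounding is discarded.

During search, some clauses are marked *satisfied*. They no longer restrict the models, but their unassigned atoms must still be counted. A pair $(C,S)$ therefore represents a *ground problem* $\Gamma=(G,V)$. Here $G$ is the set of groundings of the unmarked clauses, and the *scope* $V$ is the set of unassigned ground atoms in all the clauses.

An *assignment* to $X\subseteq V$ is a set consisting of one of the literals $a,\neg a$ for each $a\in X$. A *model* of $\Gamma$ is an assignment to $V$ that satisfies $G$. Conditioning on an assignment $\sigma$ to $X$ gives the problem $\Gamma|\sigma$ with scope $V\setminus X$. Its clauses are those of $G$ that $\sigma$ does not satisfy, with their false literals deleted.

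A *renaming* changes variable names one-to-one and applies a permutation $\pi$ to the constants. Since $\pi$ preserves equality and inequality, it maps the consistent groundings of a clause onto those of the renamed clause. The renamed pair thus represents $(\pi G,\pi V)$.

## 3 PROBLEM DEFINITION

Each ground literal $\ell$ has a weight $W_\ell$, and a weight given to a first-order literal applies to all its groundings. Define

$$w(\sigma)=\prod_{\ell\in\sigma}W_\ell,\qquad Z(\Gamma)=\sum_{\sigma\text{ a model of }\Gamma}w(\sigma).$$

A problem containing an empty clause has count $0$, and the problem $(\emptyset,\emptyset)$ has count $1$. We write $Z(C,S)$ for the count of the problem that $(C,S)$ represents.

**Lifted weighted model counting**
*Input:* CNF $C$, constraints $S$, weights $W$
*Output:* $Z(C,S)$

Two constrained CNFs are *identical* if a renaming that preserves literal weights turns one into the other. Every renaming preserves weights that depend only on predicate and sign, which is the case in probabilistic theorem proving.

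## 4 PROPOSITIONAL CASE

We need one fact about ground problems.

**Proposition 1** *For every $\Gamma=(G,V)$ and every $X\subseteq V$,*

$$Z(\Gamma)=\sum_{\sigma\text{ an assignment to }X}w(\sigma)\,Z(\Gamma|\sigma).\tag{1}$$

*Proof.* An assignment to $V$ is uniquely $\sigma\cup\tau$, where $\sigma$ assigns $X$ and $\tau$ assigns $V\setminus X$. Its weight is $w(\sigma)w(\tau)$, and it is a model of $\Gamma$ exactly when $\tau$ is a model of $\Gamma|\sigma$. □

## 5 FIRST-ORDER CASE

Algorithm 1 restates LWMC [5, Algorithm 5]. Throughout, $\Gamma=(G,V)$ is the problem represented by the current call.

---
**Algorithm 1** LWMC$(C,S,W)$

1. *Base case.* If every clause is satisfied, **return** $\prod_{A\in\mathbf A(C)}(W_A+W_{\neg A})^{n_A(S)}$. If some unsatisfied clause is empty, **return** $0$.
2. *Decomposition.* If there is a lifted decomposition, **return** $\prod_{i=1}^k \mathrm{LWMC}(C_{i,1},S_{i,1},W)^{m_i}$.
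3. *Splitting.* Otherwise pick an atom $A$ and a lifted split of it, and **return** $\sum_{i=1}^l n_i\,W_A^{t_i}\,W_{\neg A}^{f_i}\,\mathrm{LWMC}(C|\sigma_i,S_{\sigma_i},W)$.
---

### 5.1 SPECIFYING THE LIFTED STEPS

In the base case, $\mathbf A(C)$ lists the remaining first-order atoms so that each member of $V$ is covered once, and $n_A(S)$ is the number of groundings of $A$. The other steps use Definitions 1 and 3 of [5], which we express in terms of scopes.

**Definition 1** *A lifted decomposition is a family of pieces $(C_{i,j},S_{i,j})$, for $1\le i\le k$ and $1\le j\le m_i$, such that: (i) their unsatisfied ground clauses together form $G$; (ii) their scopes are disjoint proper subsets of $V$ with union $V$; (iii) pieces with the same $i$ are identical.*

Disjointness is the requirement in [5] that pieces share no unifiable literals, since unifiable there means having a ground atom in common.

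For splitting, let $X\subseteq V$ be the nonempty set of groundings of the chosen atom $A$. For an assignment $\sigma$ to $X$, let $(C|\sigma,S_\sigma)$ be the conditioned CNF, which represents $\Gamma|\sigma$.

**Definition 2** *A lifted split of $A$ is a partition of the assignments to $X$ into classes $\Sigma_1,\dots,\Sigma_l$, such that assignments in one class make equally many atoms true and give identical conditioned CNFs.*

In step 3, $n_i=|\Sigma_i|$, the representative $\sigma_i$ is any member of $\Sigma_i$, and $t_i$ and $f_i$ are its numbers of true and false atoms. This step is always available: if step 1 does not return, there is an atom to pick, and the partition into singletons is a lifted split.

### 5.2 PROVING CORRECTNESS

**Theorem 1** *Whatever choices it makes, $\mathrm{LWMC}(C,S,W)$ halts and returns $Z(C,S)$. In particular, $\mathrm{LWMC}(C,\emptyset,W)$ is the weighted model count of $C$ under $W$.*

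*Proof.* We use induction on $|V|$. Every recursive call has a smaller scope, so it halts and returns the count of its argument. Identical CNFs have equal counts, because the renaming is a weight-preserving bijection between their models. If there is an empty clause, the answer $0$ is correct. In the other cases we apply Equation 1.

*Base case.* Take $X=\{a\}$ for any $a\in V$. Since $G=\emptyset$, both assignments leave the same problem, so removing $a$ extracts the factor $W_a+W_{\neg a}$. Remove atoms until $(\emptyset,\emptyset)$ remains. Each $A$ contributes $n_A(S)$ factors equal to $W_A+W_{\neg A}$.

*Decomposition.* Take $X$ to be the scope of one piece. Each model of that piece leaves the conjunction of the other pieces, and every other assignment leaves an empty clause. So removing the piece extracts its count as a factor. Remove pieces until $(\emptyset,\emptyset)$ remains. Each $i$ contributes $m_i$ factors equal to $Z(C_{i,1},S_{i,1})$.

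*Splitting.* Take $X$ to be the set of groundings of $A$. Each class $\Sigma_i$ contributes $n_i$ terms equal to $W_A^{t_i}W_{\neg A}^{f_i}Z(\Gamma|\sigma_i)$.

In each case the resulting expression for $Z(\Gamma)$ is the value returned. □

This proves Theorem 3 of [5].

### 5.3 EXTENSIONS

**Probabilistic Queries** For completeness we recall the reduction of [5]. A probabilistic knowledge base $K$ consists of quantifier-free formulas $F_i$ with potentials $\phi_i\geq0$. A world $\mathbf x$ has probability proportional to $\prod_i\phi_i^{N_i(\mathbf x)}$, where $N_i(\mathbf x)$ counts the false groundings of $F_i$ and $0^0=1$. We assume that some world has positive weight.

Keep each $F_i$ with $\phi_i=0$. Replace every other $F_i$ by $F_i\Leftrightarrow B_i$, where $B_i$ is a new predicate applied to the variables of $F_i$. Give $\neg B_i$ weight $\phi_i$ and all other literals weight $1$. Let $C_K$ be an equivalent CNF, with a tautology added for each predicate of the language so that every ground atom is in scope.

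Each world of positive weight extends to exactly one model of $C_K$, of the same weight, and every model arises this way. For a query $Q$ in CNF, Theorem 1 therefore gives

$$P(Q|K)=\frac{\mathrm{LWMC}(C_K\wedge Q,\emptyset,W)}{\mathrm{LWMC}(C_K,\emptyset,W)}.$$

**Unit Propagation** If $G$ contains the unit clause $\ell$, Equation 1 on its atom reads $Z(\Gamma)=W_\ell\,Z(\Gamma|\{\ell\})$. The scope shrinks, so the induction also covers this step.

**Caching** A cache hit copies a value computed for an identical CNF. That CNF has the same scope size and the same count, so the inductive step that verifies the computed value also verifies the copy.

**Other Weights** The proof never divides or compares weights. It therefore holds in any commutative semiring, the setting of [7]. In particular, it allows the negative weights used to eliminate existential quantifiers in [11].

### 5.4 DISCUSSION

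The original argument treats every step twice. It does so once for the propositional algorithm [5, Theorem 2], and again for the lifted one [5, Section 5.1 and Propositions 1 and 3]. The two propositions are stated without proof. A proof through circuit evaluation [7, Theorem 2] would also need two passes: one to unfold a run of LWMC into an equivalent smooth, deterministic, decomposable circuit, and one to evaluate it. Here each step is treated once, and both product formulas come from the same identity as the sum formula. The earlier arguments are already elementary, so the gain is one of economy.

We made three conventions explicit that [5] leaves tacit. None excludes an input, and the theorem needs each of them.

- The base case must cover each ground atom once. Listing both $\mathrm R(x)$ and $\mathrm R(y)$ over $n$ constants with unit weights would give $4^n$ instead of $2^n$.
- Renamings must preserve weights. If $\mathrm{R(Anna)}$ and $\mathrm{R(Bob)}$ have weights $2$ and $3$, their conjunction has count $6$, which is not the square of either.
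- Pieces must be proper. Otherwise a CNF would be a decomposition of itself, and the algorithm could loop.

Theorem 1 concerns exact counting. We do not address the comparisons of running time or the sampling algorithms in [5].

## 6 CONCLUSION

The correctness of LWMC follows from one identity and one induction on the number of unassigned ground atoms. Each step of the algorithm expands the count on a set of atoms and then collects equal factors or equal terms. The proof does not depend on how decompositions and splits are found, so it applies unchanged to any future rule for finding them.
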